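# Shared Unobservability of Independently Driven, Strongly Accessible Vehicles Is a Lie Group Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant filters for relative motion start from a given Lie group. This paper shows that the group need not be assumed. We consider any number of vehicles on arbitrary manifolds, with independent inputs and a joint sensor. The dynamics are time-invariant, complete and strongly accessible. The model is either analytic, or smooth with outputs compared in both directions of time. From each vehicle we remove the states that would stay hidden even if all other vehicles were known. We prove that the indistinguishable states of the resulting team are exactly the orbits of a finite-dimensional Lie group. This group acts on each vehicle separately, and its elements evolve independently of the trajectory and the inputs. For such teams, local observability reduces to a Kalman rank test, and the measurements determine the absolute vehicle models up to a fictitious drift. Each vehicle has a covariance update, depending only on its own model, that preserves the unobservable subspace in all such teams, and we characterize these updates. For vehicles controllable in arbitrarily short time, we also give an error bound whose constant does not depend on the rest of the team.

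## I. Introduction

The invariant extended Kalman filter owes its guarantees to an estimation error that evolves independently of the trajectory [2]. Symmetry is especially useful when the state is only partly observable. An ordinary extended Kalman filter (EKF) then acquires spurious information along unobservable directions, as is well known in cooperative localization [3]. If those directions come from a group action, a compatible choice of error removes the defect [4].

K. C., Wickramasuriya, Bonnabel, Barrau and Lee [1] developed this approach for two vehicles with distinct inputs on a common Lie group. They determined when the relative state $g_1^{-1}g_2$ has closed dynamics, a property they call relative trajectory independence. They showed that its estimation error is then trajectory independent as well, and they named formations and more general estimators as directions for further work.

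A more basic question remains. Vehicles may have different models, move in nonuniform fields, and carry sensors with no apparent invariance. What do their measurements then leave undetermined, and what is the right relative state? For a single system, the unobservable part can be an arbitrary subsystem driven by the observable part, so no group should be expected.

We show that independent inputs change the answer. Call an ambiguity *private* if it persists when the states of all other vehicles are known, and *shared* otherwise. For complete, strongly accessible vehicles, private ambiguities can be factored out one vehicle at a time. Every remaining ambiguity is a Lie group symmetry, and it obeys the autonomous, log-linear error equation of invariant filtering.

Earlier work mostly proceeds in the opposite direction. A group action is part of the data in [1], [4], in the theory of weak invariance [7], and in the canonical relative states of [8]. The consistent filters of [5], [6] seek a representation with a constant unobservable subspace for a given system and sensor. The continuous symmetries of [10] are vector fields in the unobservable distribution of [9], with no requirement that they act on the vehicles separately or form a finite-dimensional algebra. Jouan [11] constructs a group under the hypothesis that the dynamics generate a finite-dimensional Lie algebra, which we do not assume. The linear precedent is Gilbert's theorem [12] that a parallel connection of observable systems can lose observability only through common poles.

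Our central step applies Sussmann's argument for the uniqueness of minimal realizations [13] to one vehicle at a time. The algebraic pattern is that of Goursat's lemma on subgroups of a product. A related quotient of a product by a Lie group occurs in the theory of Darboux integrability [14].

Under Assumption 1 below, and with indistinguishability as in Definition 2, the contributions are the following.

1. Once private ambiguities are removed, the indistinguishable states are the orbits of a Lie group, and we determine all groups that occur (Theorem 1).
2. In that setting, the measurements determine the absolute models, up to coordinates and a drift along this group (Theorem 2).
3. Suppose a vehicle is controllable in arbitrarily short time and observable in known surroundings. Then its state is determined up to its symmetries in unknown surroundings, with a Lipschitz bound on compact sets if the observability is quantitative (Theorem 3).
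4. A vehicle's EKF update preserves the unobservable subspace in all teams without private ambiguities exactly when it respects the vehicle's symmetries (Theorem 4).

Section II constructs the symmetry group of a vehicle, and Section III treats teams. Section IV gives the consequences for filtering. Section V applies the results to inertial vehicles in a general gravity field, and Section VI concludes.

## II. Symmetries of a Vehicle

### A. Vehicles and Words

A *vehicle* is a system
$$\dot x=X_u(x),\qquad x\in M,\quad u\in U,$$
where $M$ is a connected manifold of dimension $n$ and $U$ is a nonempty set. Let $\mathcal L$ be the linear span of the vector fields
$$[X_{u^m},[\cdots[X_{u^1},X_u-X_{u'}]\cdots]],\qquad m\ge0. \tag{1}$$

**Assumption 1.** Each $X_u$ is smooth and complete, and $\mathcal L$ spans every tangent space.

The second condition is the strong accessibility rank condition [15]. Assumption 1 is in force for all vehicles below.

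Let $\Phi^u_t$ be the flow of $X_u$. A *word* is a finite list $w=((u^1,t^1),\ldots,(u^m,t^m))$ with real $t^j$. It acts on $M$ by
$$\Phi_w=\Phi^{u^m}_{t^m}\circ\cdots\circ\Phi^{u^1}_{t^1}.$$
Its *duration* is $|w|=\sum t^j$, and its *length* is $\sum|t^j|$. A word is *null* if $|w|=0$. It is *forward* if all $t^j\ge0$, so forward words are the piecewise constant inputs. Words can be concatenated and inverted.

**Example 1.** A vehicle with an inertial measurement unit (IMU) has attitude $R\in\mathsf{SO}(3)$, velocity $v$ and position $p$, governed by
$$\dot R=R(\Omega-b^g)^\wedge,\qquad \dot v=R(a-b^a)+\gamma(p),\qquad \dot p=v. \tag{2}$$
The input is $(\Omega,a)\in\mathbb R^6$, and the biases $b^g,b^a$ are constant parameters. The gravity field $\gamma$ is smooth and globally Lipschitz, which gives completeness.

The differences $X_u-X_{u'}$ span the $R$ and $v$ directions. The bracket of $X_u$ with the field $(0,Ra,0)$ has position component $-Ra$. Hence Assumption 1 holds. The running example of [1] is the case of constant $\gamma$ and zero bias.

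**Lemma 1.** Let $\varepsilon>0$.

(i) For each $x\in M$ there are null words $w(\tau)$ of length less than $\varepsilon$, with fixed inputs and durations affine in $\tau\in\mathbb R^n$, such that $\tau\mapsto\Phi_{w(\tau)}x$ maps a neighborhood of $0$ diffeomorphically onto a neighborhood of $x$. In particular, null words act transitively.

(ii) A bijection of $M$ that commutes with all null words of length less than $\varepsilon$ is a diffeomorphism, and it preserves every field in $\mathcal L$.

(iii) A vector field, not assumed continuous, that is invariant under these words is smooth and commutes with $\mathcal L$.

*Proof.* For a word $\sigma$, the field $Y=(\Phi_\sigma)_*(X_u-X_{u'})$ is the velocity at $\tau=0$ of the family of null words
$$\Phi_\sigma\Phi^u_\tau\Phi^{u'}_{-\tau}\Phi_\sigma^{-1}. \tag{3}$$
Differentiating $Y$ once in each duration of $\sigma$, at zero, gives (1) up to sign. Therefore the vectors $Y(x)$ span $T_xM$, even if $\sigma$ is restricted to be arbitrarily short. Composing $n$ families (3) with independent velocities gives $w(\tau)$. The orbits of the null words are thus open, and $M$ is connected. This proves (i).

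A bijection $k$ as in (ii) satisfies $k(\Phi_{w(\tau)}x)=\Phi_{w(\tau)}(kx)$, so it is smooth. The same holds for its inverse. Differentiating its commutation with (3), first in $\tau$ and then in the durations of $\sigma$, shows that it preserves (1). The proof of (iii) is the same, starting from $V(\Phi_{w(\tau)}x)=d\Phi_{w(\tau)}V(x)$. ∎

### B. The Symmetry Group

**Definition 1.** A *symmetry* of a vehicle is a bijection of $M$ that commutes with $\Phi_w$ for every null word $w$. The group of symmetries is denoted by $\mathsf G$.

**Lemma 2.** The following statements hold.

(i) $\mathsf G$ is a Lie group. It acts smoothly, freely and properly on $M$, by isometries of a Riemannian metric.

(ii) The generators $\xi_M$ of this action, for $\xi$ in the Lie algebra $\mathfrak g$, are exactly the smooth fields that commute with $\mathcal L$.

(iii) There are a smooth one-parameter group of automorphisms $\alpha_t$ of $\mathsf G$ and a linear map $D$ of $\mathfrak g$ such that, for every word $w$ of duration $t$,
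$$\Phi_w(kx)=\alpha_t(k)\,\Phi_w(x),\qquad \alpha_t(\exp\xi)=\exp(e^{tD}\xi). \tag{4}$$

(iv) For $\xi\in\mathfrak g$, the fields $X_u+\xi_M$ are complete, and for these fields a word $w$ acts by $\kappa_{|w|}\Phi_w$. Here $(\kappa_t,t)$ is the one-parameter subgroup of $\mathsf G\rtimes_\alpha\mathbb R$ with velocity $(\xi,1)$.

(v) A diffeomorphism that preserves every field in $\mathcal L$ is a symmetry.

*Proof.* (i) Choose countably many $Y_j\in\mathcal L$ that span every tangent space. For positive $c_j$ decreasing fast enough, $\sum c_jY_j\otimes Y_j$ converges with all derivatives on compact sets. Its inverse is a Riemannian metric, which $\mathsf G$ preserves by Lemma 1(ii).

The isometry group of a connected Riemannian manifold, with the compact-open topology, is a Lie group acting smoothly and properly [17]. Commutation with null words is a closed condition, so $\mathsf G$ is a closed subgroup. A symmetry that fixes one point fixes all points by Lemma 1(i).

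(ii) Let $\mathfrak c$ be the space of smooth fields commuting with $\mathcal L$. It contains the generators by Lemma 1(iii). The zero set of $V\in\mathfrak c$ is invariant under the local flows of $\mathcal L$, so it is open and closed. Thus $\dim\mathfrak c\le n$.

By the Jacobi identity, $A=-[X_u,\cdot\,]$ maps $\mathfrak c$ to itself. This map does not depend on $u$, since $X_u-X_{u'}\in\mathcal L$. The field $(\Phi^u_t)^*(e^{tA}V)$ has zero time derivative, and hence
$$(\Phi_w)_*V=e^{|w|A}V. \tag{5}$$
In particular, $V$ is invariant under null words. By transitivity, its integral curves exist for a uniform time, so $V$ is complete. Its flow is a one-parameter subgroup of $\mathsf G$.

(iii) Set $\alpha_t(k)=\Phi_wk\Phi_w^{-1}$ with $|w|=t$. Two words of the same duration differ by a null word, so the choice of $w$ does not matter. Conjugates of null words are null, so $\alpha_t(k)\in\mathsf G$. It is smooth in $(t,k)$ because $\alpha_t(k)x$ is smooth and orbit maps are embeddings. Equation (5) gives the second identity in (4), with $(D\xi)_M=A\xi_M$.

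(iv) We have $\kappa_{t+s}=\kappa_t\alpha_t(\kappa_s)$. By (4), $\kappa_t\Phi^u_t$ is therefore a flow, with generator $\xi_M+X_u$. The same two identities give the formula for words.

(v) Let $k$ preserve every field in $\mathcal L$. Then $k^*X_u-X_u$ does not depend on $u$. It commutes with each $Y\in\mathcal L$, because
$$[k^*X_u,Y]=k^*[X_u,Y]=[X_u,Y].$$
By (ii) it equals some $\xi_M$. By (iv), $k^{-1}\Phi_wk=\kappa_{|w|}\Phi_w$, which is $\Phi_w$ when $w$ is null. ∎

Equation (4) says that an error along the group evolves independently of the trajectory and the input, and that its logarithm obeys a linear equation. Identities of this kind are studied in [7] under the name of weak invariance.

**Example 2.** On a connected Lie group, consider the time-invariant case of the model in [1],
$$\dot g=\xi g+\tilde X(g)+g\zeta(u),\qquad \tilde X(hg)=h\tilde X(g)+\tilde X(h)g. \tag{6}$$
The right-invariant error obeys $\dot h=\tilde X(h)+\xi h-h\xi$ [1, Cor. 1]. This equation contains no input, so the error returns to its initial value after a null word. Hence all left translations are symmetries. Under Assumption 1 there are no others, because $\mathsf G$ acts freely. The flow of the error equation is $\alpha_t$.

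## III. Unobservability in Relative Motion

### A. Relative Estimation Problem

A *team* consists of $N$ vehicles, possibly with different models, and a continuous sensor:
$$\dot x_i=X_{i,u_i}(x_i),\qquad z=Z(x_1,\ldots,x_N)\in\mathbb R^q.$$
From now on $M=\prod M_i$ when a team is considered. The inputs are independent, meaning that words of the team take their inputs in $\prod U_i$. We write $\mathsf G=\prod\mathsf G_i$, and let $\alpha_t$ and $D$ act on each factor. Then (4) holds for the team.

We also compare two teams with the same input sets and output space. Objects of the second team carry a prime, and the two teams may coincide.

**Definition 2.** States $x$ and $x'$ are *indistinguishable*, written $x\sim x'$, if $Z(\Phi_wx)=Z'(\Phi'_wx')$ for every word $w$.

If the manifolds, vector fields and sensors are analytic, both sides are analytic in the durations. Equality for forward words then implies equality for all words, so Definition 2 is the usual notion [9]. For other teams, it compares outputs in both directions of time.

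**Definition 3 (CO).** A team is *conditionally observable* (CO) if indistinguishable states that differ in at most one vehicle are equal.

This only asks that each vehicle be observable when the states of all the others are known. The next lemma shows that it can always be arranged.

**Lemma 3.** (i) If $x\sim x'$, the two states remain indistinguishable after any word is applied to both. They also remain indistinguishable after a null word is applied to the $i$th vehicle alone in both.

(ii) For every team there are surjective submersions $\pi_i:M_i\to\bar M_i$ through which the dynamics and the sensor descend to a CO team satisfying Assumption 1. Two states are indistinguishable if and only if their images are.

*Proof.* (i) The first claim follows by concatenating words. For the second, give every other vehicle a constant input throughout the null word. The durations sum to zero, so those vehicles return to their initial states.

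(ii) Write $x_i\sim_iy_i$ if $(x_i,o)\sim(y_i,o)$ for some joint state $o$ of the other vehicles. By (i) and Lemma 1(i), this then holds for every $o$. Hence $\sim_i$ is a closed equivalence relation, and the flows of vehicle $i$ preserve it.

We use Sussmann's quotient theorem [18]: if a closed equivalence relation on a connected manifold is preserved by a transitive family of complete smooth vector fields, then the quotient is a manifold and the projection is a submersion. This gives $\pi_i$. The flows and their brackets descend, so Assumption 1 holds on $\bar M_i$. The sensor descends, as one sees by changing one vehicle at a time. Outputs are unchanged, and the new team is CO by the definition of $\sim_i$. ∎

### B. Shared Ambiguities Are Symmetries

**Lemma 4.** Let $x\sim x'$ be states of two CO teams. Then there is a product $\Psi=(\Psi_1,\ldots,\Psi_N)$ of diffeomorphisms $\Psi_i:M_i\to M'_i$ such that $\Psi x=x'$ and

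(a) $\Psi_i\Phi_w=\Phi'_w\Psi_i$ for every null word $w$ of vehicle $i$;

(b) $y\sim\Psi y$ for every $y\in M$.

Moreover, $\Psi^t=\Phi'_w\Psi\Phi_w^{-1}$ depends only on $t=|w|$, and it also satisfies (a) and (b).

*Proof.* For null words $w$ of vehicle $i$, define
$$\Psi_i(\Phi_wx_i)=\Phi'_wx'_i.$$
Suppose that $\Phi_wx_i=\Phi_{\tilde w}x_i$. Write $x_{-i}$ for the states of the other vehicles. Lemma 3(i) gives
$$(\Phi'_wx'_i,x'_{-i})\sim(\Phi_wx_i,x_{-i})=(\Phi_{\tilde w}x_i,x_{-i})\sim(\Phi'_{\tilde w}x'_i,x'_{-i}).$$
The second team is CO, so $\Phi'_wx'_i=\Phi'_{\tilde w}x'_i$. Thus $\Psi_i$ is well defined, and by transitivity it is defined on all of $M_i$. Exchanging the two teams gives its inverse.

Property (a) holds by construction. It implies $\Psi_i(\Phi_{w(\tau)}y_i)=\Phi'_{w(\tau)}\Psi_i(y_i)$, so $\Psi_i$ is smooth by Lemma 1(i). The same holds for the inverse. To obtain (b), move $x$ to $y$ by null words, one vehicle at a time, and apply Lemma 3(i).

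The claims on $\Psi^t$ follow from (a), as in the proof of Lemma 2(iii), and from Lemma 3(i). ∎

Define the closed subgroups
$$\mathsf S=\{k\in\mathsf G: Z\circ k=Z\},\qquad \mathsf K=\bigcap_{t\in\mathbb R}\alpha_t(\mathsf S).$$
Thus $\mathsf K$ consists of the symmetries that remain invisible to the sensor as they evolve.

**Theorem 1.** (i) In a CO team,
$$x\sim y\quad\Longleftrightarrow\quad y=kx\ \text{ for some }k\in\mathsf K.$$
The Lie group $\mathsf K$ acts freely and properly on $M$. It is invariant under every $\alpha_t$, and it meets each factor $\mathsf G_i$ only in the identity.

(ii) Conversely, every closed, $\alpha_t$-invariant subgroup of $\mathsf G$ that meets each factor only in the identity is the group $\mathsf K$ of a CO team with the same vehicles and a smooth sensor.

*Proof.* (i) By (4), an element $k\in\mathsf G$ satisfies $ky\sim y$ for all $y$ if and only if $Z\circ\alpha_t(k)=Z$ for all $t$. This is the condition $k\in\mathsf K$. Hence the points of an orbit of $\mathsf K$ are indistinguishable.

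Now let $x\sim y$, and apply Lemma 4 with both teams equal. The resulting map $\Psi$ sends $x$ to $y$. It lies in $\mathsf G$ by (a), and in $\mathsf K$ by (b).

Freeness and properness follow from Lemma 2(i), and invariance follows from the definition of $\mathsf K$. An element of $\mathsf K\cap\mathsf G_i$ moves only vehicle $i$, so it is the identity by CO.

(ii) Let $\mathsf K_0$ be such a subgroup. Then $M/\mathsf K_0$ is a manifold. Let $Z$ be the quotient map followed by an embedding in a Euclidean space. By (4) and invariance, the indistinguishability classes are the orbits of $\mathsf K_0$.

If $k\in\mathsf K_0$ moves only the $i$th component of some state, freeness gives $k\in\mathsf G_i$, so $k$ is the identity. The team is therefore CO. Its group $\mathsf K$ has the same orbits as $\mathsf K_0$, so the two coincide by freeness. ∎

Together with Lemma 3, this describes the ambiguities of every team. For two vehicles, $\mathsf K$ projects injectively into both $\mathsf G_1$ and $\mathsf G_2$. The setting of [1] is the extreme case in which both vehicles are the group itself and $\mathsf K$ is the diagonal. At the other extreme, if one of two vehicles has no nontrivial symmetry, then every CO sensor determines both absolute states.

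For a smooth sensor, define the *unobservable subspace* by
$$\mathcal U_x=\bigcap_w\ker d(Z\circ\Phi_w)_x.$$

**Corollary 1.** Consider a CO team with a smooth sensor. Let $C$ be a linear map on $\mathfrak g$ with kernel $\{\xi: dZ\cdot\xi_M\equiv0\}$. Then the Lie algebra $\mathfrak k$ of $\mathsf K$ satisfies
$$\mathfrak k=\bigcap_{0\le m<\dim\mathsf G}\ker CD^m,\qquad \mathcal U_x=\{\xi_M(x):\xi\in\mathfrak k\}. \tag{7}$$
In particular, $\mathcal U_x=0$ if $D_1,\ldots,D_N$ have pairwise disjoint complex spectra.

*Proof.* The Lie algebra of $\mathsf S$ is $\ker C$. Thus $\xi\in\mathfrak k$ if and only if $Ce^{tD}\xi\equiv0$, and the Cayley–Hamilton theorem gives the first formula.

The distribution $\mathcal U$ is invariant under all words, so it has constant rank. Near $x$ it is therefore the common kernel of finitely many independent differentials of components of the maps $Z\circ\Phi_w$. Every $Z\circ\Phi_w$ is constant on the connected local level set of these components through $x$. By Theorem 1, that set lies in $\mathsf Kx$, so $\mathcal U_x\subset T_x(\mathsf Kx)$. The reverse inclusion is immediate.

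If the spectra are disjoint, the $D$-invariant subspace $\mathfrak k$ is the sum of the subspaces $\mathfrak k\cap\mathfrak g_i$, which are zero. ∎

A controllable linear vehicle has $\mathsf G_i=\mathbb R^{n_i}$, and $D_i$ is its system matrix. The last statement is thus a nonlinear version of Gilbert's theorem.

**Remark 1.** Independence of the inputs is essential. The vehicle $\dot x=a+bx$ on $\mathbb R$, with input $(a,b)$, has no nontrivial symmetry. Two independently driven copies with the sensor $x_1-x_2$ are therefore observable. If both receive the same input, a common translation is invisible. Accessibility is also essential, since for motionless vehicles the classes are the level sets of an arbitrary function.

### C. Recovery of the Absolute Models

Although the absolute states may be hidden, the equations that govern them are almost entirely determined.

**Theorem 2.** Suppose that two CO teams have indistinguishable states $x\sim x'$. Then there are diffeomorphisms $\Psi_i:M_i\to M'_i$ and an element $\xi=(\xi_1,\ldots,\xi_N)\in\mathfrak k$ such that $\Psi x=x'$ and
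$$Z'\circ\Psi=Z,\qquad \Psi_i^*X'_{i,u}=X_{i,u}+(\xi_i)_{M_i}\quad\text{for all } i,u.$$
Conversely, adding such a drift to a CO team changes no output.

*Proof.* Take $\Psi$ and $\Psi^t$ from Lemma 4. Property (b) gives $Z'\circ\Psi=Z$. The map $\kappa_t=\Psi^{-1}\Psi^t$ lies in $\mathsf G$ by (a), and in $\mathsf K$ by (b). It is smooth in $t$, since orbit maps are embeddings. Differentiating
$$\Psi^{-1}\Phi'^{\,u}_t\Psi=\kappa_t\Phi^u_t$$
at $t=0$ gives the formula, with $\xi=\dot\kappa_0$.

For the converse, apply Lemma 2(iv). The vector $(\xi,1)$ is tangent to the closed subgroup $\mathsf K\rtimes\mathbb R$. Hence $\kappa_t\in\mathsf K$, and $Z\circ\kappa_{|w|}\Phi_w=Z\circ\Phi_w$. ∎

**Remark 2 (Geometric Interpretation).** The three terms in (6) have counterparts in every CO team. The input-dependent fields are preserved by the group, like $g\zeta$. The drift acts on the group by automorphisms, like $\tilde X$. A drift along the group, like $\xi g$, cannot be detected. For inertial vehicles, uniform gravity is such a drift. Theorem 2 shows that, apart from changes of coordinates, nothing else in the model escapes detection.

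### D. Unknown Surroundings and Measurement Errors

We next allow errors, and drop all structural assumptions on the sensor and on the rest of the team. Only forward words are used.

Consider one vehicle, with state space $M$, symmetry group $\mathsf G$, and the invariant distance $d$ of Lemma 2(i). Call it *controllable in arbitrary time* if, for every $t>0$, any state can be steered to any other by a forward word of duration $t$.

Fix $0<T\le T'$. A *scene* is an arbitrary map $Z:[0,T']\times M\to\mathbb R^q$. It may represent a discontinuous sensor, a map of landmarks, or other vehicles moving under fixed inputs. Its ability to separate two states at time $T$ is measured by
$$\rho_Z(y,\tilde y)=\sup_\sigma\|Z(T+|\sigma|,\Phi_\sigma y)-Z(T+|\sigma|,\Phi_\sigma\tilde y)\|,$$
where $\sigma$ ranges over forward words with $|\sigma|\le T'-T$.

**Theorem 3.** Let the vehicle be controllable in arbitrary time. Suppose that two scenes $Z,Z'$ and two states $x,x'$ satisfy
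$$\|Z(|w|,\Phi_wx)-Z'(|w|,\Phi_wx')\|\le\varepsilon$$
for all forward words with $|w|\le T'$.

(i) If $\varepsilon=0$, and $\rho_Z$ and $\rho_{Z'}$ are positive on distinct states, then $x'\in\mathsf Gx$.

(ii) For each compact $E\subset M$ there are a compact set $E'$ and a constant $c$, depending only on the vehicle, $d$, $T$, $x$ and $E$, with the following property. If $x'\in E$, and $\rho_Z,\rho_{Z'}\ge\lambda d$ on $E'\times E'$ with $\lambda>0$, then
$$d(x',\mathsf Gx)\le c\,\varepsilon/\lambda.$$

*Proof.* A *loop at $y$* is a pair $(w,\tilde w)$ of forward words of equal duration with $\Phi_wy=\Phi_{\tilde w}y$. Its *gap at $y'$* is $d(\Phi_wy',\Phi_{\tilde w}y')$. Appending a common word to both members does not change the set of states at which a pair is a loop.

If $(w,\tilde w)$ is a loop at $x$ of duration $T$, its two members produce the same outputs from $x$ at all times from $T$ on. The triangle inequality gives
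$$\rho_{Z'}(\Phi_wx',\Phi_{\tilde w}x')\le2\varepsilon. \tag{8}$$
The same holds with $(x,Z)$ and $(x',Z')$ exchanged.

*Step 1. If $x$ and $y$ have the same loops of duration at most $T/2$, then $y\in\mathsf Gx$.*

For $0<t\le T/2$, set $k_t(\Phi_wx)=\Phi_wy$, where $w$ is forward of duration $t$. By the hypothesis and controllability, $k_t$ is a well-defined bijection of $M$. It satisfies $k_{t+s}\Phi^u_s=\Phi^u_sk_t$ whenever $t$ and $t+s$ lie in $(0,T/2]$. Thus $k_{T/4}$ commutes with all null words of length less than $T/4$. By Lemma 1(ii) and Lemma 2(v), it is a symmetry. Equation (4) then gives $y\in\mathsf Gx$.

Together with (8), this proves (i).

*Step 2. If $\nu\in T_xM$ satisfies $d\Phi_w\nu=d\Phi_{\tilde w}\nu$ for all loops at $x$ of duration $T$, then $\nu$ is tangent to $\mathsf Gx$.*

The same equality holds for shorter loops, since they can be extended to duration $T$. Hence $V_t(\Phi_wx)=d\Phi_w\nu$, for forward $w$ of duration $t$, defines a vector field on $M$ for each $0<t\le T$. As in Step 1, $V_{T/4}$ is invariant under short null words. By Lemma 1(iii) and Lemma 2(ii), it is a generator of $\mathsf G$. Equation (5) proves the claim.

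*Step 3. Every $y\in M$ has a neighborhood and a constant $c_y$ such that, for each $x'$ in the neighborhood, some loop of duration $T$ at one of $x,x'$ has gap at least $d(x',\mathsf Gx)/c_y$ at the other. The endpoints of these pairs of words stay in a compact set.*

First let $y\in\mathsf Gx$. Choose a submanifold $W$ through $x$ that is complementary to the orbit. By Step 2, there are finitely many loops at $x$ whose maps $d\Phi_w-d\Phi_{\tilde w}$ have trivial common kernel on $T_xW$. Let $\Delta$ be the largest of their gaps. After shrinking $W$, we have $\Delta(s)\ge d(s,x)/c_y$ for $s\in W$. By (4) and invariance of $d$, we have $\Delta(ks)=\Delta(s)$ for $k\in\mathsf G$. The claim follows, because $\mathsf GW$ is a neighborhood of the orbit and $d(ks,\mathsf Gx)\le d(s,x)$.

Now let $y\notin\mathsf Gx$. Since $d(x',\mathsf Gx)$ is bounded near $y$, it suffices to find gaps bounded away from zero. By Step 1, some pair of duration at most $T/2$ is a loop at exactly one of $x$ and $y$. If it is a loop at $x$, extend it to duration $T$ and use continuity.

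If it is a loop at $y$, we use a standard consequence of strong accessibility [15], [16]. From any state, and for any $t>0$, there is a forward word of duration $t$, with positive pieces, at which the endpoint is a submersive function of the durations with their sum held fixed. Append such a word to both members, bringing the duration to $T$. For $x'$ near $y$, the implicit function theorem gives a small change of the appended durations in the first member that makes the pair a loop at $x'$. Its gap at $x$ remains bounded away from zero.

Finally, cover $E$ by finitely many of these neighborhoods, and let $E'$ contain all the endpoints. By (8), each gap above is at most $2\varepsilon/\lambda$. This proves (ii). ∎

The rest of the team enters this bound only through $\lambda$. Lack of knowledge about the other vehicles or the sensor can therefore hide a symmetry of the vehicle, but no other part of its state.

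## IV. Invariant Filter for a General Team

### A. The Minimal Relative State

For an arbitrary team, let $\bar M=\prod\bar M_i$ be the reduction of Lemma 3, and let $\mathsf K$ be the group of the reduced team. Define the *relative state* by the quotient map
$$r:M\to B=\bar M/\mathsf K.$$
That a minimal realization exists is known [13]. Theorem 1 identifies it, and the usual minimality properties follow. Part (iii) below is an observability statement in the sense of [19], for experiments with inputs.

**Corollary 2.** (i) We have $r(x)=r(y)$ if and only if $x\sim y$. The relative state has closed dynamics $\dot r=F(r,u_1,\ldots,u_N)$, and $z$ is a function of $r$.

(ii) If a continuous map from a nonempty open subset of $M$ to $\mathbb R^m$ separates distinguishable states, then $m\ge\sum_i\dim\bar M_i-\dim\mathsf K$.

(iii) Let the team be analytic, with Euclidean input spaces and with dynamics smooth in $(x,u)$. In an *experiment*, a forward word is applied with Gaussian noise added to the input on each piece. After each piece, the output is recorded with additive Gaussian noise. The noises are nondegenerate, mutually independent, and independent of the initial state. Then the Bayesian posterior of $r$ depends on the prior only through its image on $B$. Two compactly supported priors give the same law of the data in all experiments if and only if their images on $B$ agree.

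*Proof.* Part (i) follows from Lemma 3, Theorem 1 and (4). For (ii), compose the map with a local section of the submersion $r$. The result is a continuous injection from an open subset of $B$ into $\mathbb R^m$, so invariance of domain gives $m\ge\dim B$.

In (iii), the first claim and the "if" direction follow from (i). For the converse, let $w_j$ consist of the first $j$ pieces of a word. For a prior $\mu$, set
$$f_\mu=\int\exp\Big(\mathrm i\sum_j\theta_j\cdot Z(\Phi_{w_j}x)\Big)\,d\mu(x).$$
This is a bounded continuous function of the inputs. The characteristic function of the data is its convolution with a Gaussian in the inputs, multiplied by a nonzero factor. Gaussian convolution is injective on bounded continuous functions. Equal laws therefore imply $f_\mu=f_{\mu'}$ for all positive durations.

Since the priors have compact support, these functions are analytic in the durations, so they agree for all real durations. Any finite list of maps $\Phi_\sigma$ occurs among the initial segments of one word, obtained by following each $\sigma$ with its inverse. Hence $\mu$ and $\mu'$ agree on all polynomials in the components of the maps $Z\circ\Phi_\sigma$. These functions separate the points of $B$, and the Stone–Weierstrass theorem completes the proof. ∎

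### B. Propagation and Correction

In a large team, it is convenient to keep a separate state for each vehicle instead of working on $B$. Consider an EKF with estimate $\bar x$ and positive definite covariance $P$ on $T_{\bar x}M$. Propagation along a forward word is given by
$$\bar x\leftarrow\Phi_w\bar x,\qquad P\leftarrow d\Phi_w\,P\,d\Phi_w^\top+Q,\qquad Q\succeq0.$$
For a measurement with noise covariance $\Sigma\succ0$, set $H=dZ_{\bar x}$ and
$$\delta=PH^\top(HPH^\top+\Sigma)^{-1}(z-Z(\bar x)).$$
The correction is
$$\bar x_i\leftarrow\mathcal R_i(\bar x_i,\delta_i),\qquad P\leftarrow J(P^{-1}+H^\top\Sigma^{-1}H)^{-1}J^\top,$$
where $J$ is block diagonal with blocks $J_i(\bar x_i,\delta_i)$.

Here $\mathcal R_i$ is a smooth retraction, with $\mathcal R_i(x,0)=x$. The linear isomorphism $J_i(x,\delta)$ maps $T_xM_i$ to the tangent space at $\mathcal R_i(x,\delta)$, and $J_i(x,0)=I$. We call $(\mathcal R_i,J_i)$ the *update rule* of vehicle $i$. The ordinary EKF takes $J_i=I$ in fixed coordinates.

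**Definition 4.** An update rule is *invariant* if
$$J_i(x,\delta)\,\xi_{M_i}(x)=\xi_{M_i}(\mathcal R_i(x,\delta))\qquad\text{for all } x,\ \delta,\ \xi\in\mathfrak g_i.$$
A filter *preserves unobservability* if, in every run, each vector in $\mathcal U_{\bar x(0)}$, carried forward by the successive matrices $d\Phi_w$ and $J$, is annihilated by every measurement matrix $H$.

The second property is the observability constraint used to obtain consistent filters in [3]–[6].

**Theorem 4.** (i) Every vehicle has a smooth invariant update rule, for any choice of retraction.

(ii) Suppose that all vehicles of a CO team with a smooth sensor use invariant rules. Then the filter preserves unobservability. The vectors
$$V=(e^{tD}\xi)_M(\bar x(t)),\qquad \xi\in\mathfrak k,$$
form the full unobservable subspace at the current estimate, and $V^\top P^{-1}V$ never increases.

(iii) If a rule is not invariant, there is a CO team of two copies of the vehicle, with a smooth sensor, for which the filter using this rule does not preserve unobservability.

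*Proof.* (i) The action is free, so its generators trivialize a subbundle of $TM_i$. Choose a complementary subbundle with any linear connection, and declare the generators parallel. Let $J_i$ be parallel transport along $s\mapsto\mathcal R_i(x,s\delta)$, for $0\le s\le1$.

(ii) By (7), the vectors $V$ form $\mathcal U_{\bar x(t)}$, so $HV=0$. Propagation carries $V$ to its new value by (5), and correction does so by invariance of the rules. Propagation cannot increase $V^\top P^{-1}V$, since $Q\succeq0$. Correction adds $V^\top H^\top\Sigma^{-1}HV=0$.

(iii) Suppose that invariance fails for $x_1$, $\delta_1$ and $\xi$. Then $\delta_1\ne0$. Apply the construction in Theorem 1(ii) to the diagonal subgroup of $\mathsf G_1\times\mathsf G_1$. For this sensor, $\ker H=\mathcal U$ everywhere.

Start the filter at any state $(x_1,x_2)$. By freeness, $\delta=(\delta_1,0)$ is not in $\mathcal U$. Hence there is a covector $\eta=H^\top\beta$ with $\eta(\delta)>0$. Choose $P\succ0$ with $P\eta=\delta$. The innovation $(HPH^\top+\Sigma)\beta$ then produces exactly the correction $\delta$.

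This correction sends the unobservable vector $(\xi_{M_1}(x_1),\xi_{M_1}(x_2))$ to
$$\big(J_1\xi_{M_1}(x_1),\ \xi_{M_1}(x_2)\big).$$
By freeness, the only unobservable vector at the new estimate with this second component has first component $\xi_{M_1}(\mathcal R_1(x_1,\delta_1))$. The image therefore lies outside $\mathcal U$. It stays outside under propagation, so the next $H$ does not annihilate it. ∎

The calculation in (ii) is that of [4], where the symmetry and a compatible error are hypotheses. Here both exist automatically, they account for the whole unobservable subspace, and the rule can be fixed before the team or the sensor is known. For the vehicles of Example 2, the only invariant choice of $J_i$ is right translation, as in the right-invariant EKF.

## V. Example: Inertial Vehicles in a Gravity Field

Consider $N\ge2$ vehicles of the form (2), in the same known field $\gamma$, each with unknown constant biases. Regard $g_i=(R_i,v_i,p_i)$ as an element of $\mathsf{SE}_2(3)$. Let the sensor be a continuous function of the relative states $g_i^{-1}g_j$. Assume that it determines the ranges $\|p_i-p_j\|$ along the edges of a connected graph. Squared ranges and the relative position measurements of [1] are analytic examples.

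Let $\mathsf G_\gamma$ be the set of pairs $(\Lambda,c)$, with $\Lambda\in\mathsf{SO}(3)$ and $c:\mathbb R\to\mathbb R^3$ smooth, such that
$$\gamma(\Lambda p+c(t))=\Lambda\gamma(p)+\ddot c(t)\qquad\text{for all } p,\ t. \tag{9}$$

**Corollary 3.** Two choices of initial states and biases are indistinguishable if and only if all biases agree and, for a single $(\Lambda,c)\in\mathsf G_\gamma$,
$$(R'_i,v'_i,p'_i)=(\Lambda R_i,\ \Lambda v_i+\dot c(0),\ \Lambda p_i+c(0))\qquad\text{for all } i.$$

*Proof.* A pair satisfying (9) maps trajectories to trajectories with the same inputs. At each time it acts by a common left translation, so it changes no output.

For the converse, we first check that the team is CO for fixed biases. Suppose that $g_i\sim_ig'_i$, in the notation of Lemma 3. After any word, the two positions have the same distance to a neighbor, whose position is arbitrary. The positions therefore agree along every trajectory. Differentiating twice gives $v_i=v'_i$ and $R_i(a-b^a)=R'_i(a-b^a)$ for all $a$. Hence $g_i=g'_i$.

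Now apply Lemma 4 to the two choices of biases. For each vehicle, dropping its index,
$$\partial_t\Psi^t+d\Psi^tX_u=X'_u\circ\Psi^t. \tag{10}$$
Taking differences in $u$ shows that $\Psi^t$ preserves the input vector fields. Their flows generate all maps $(R,v,p)\mapsto(RS,v+Ra,p)$ with $S\in\mathsf{SO}(3)$. Consequently,
$$\Psi^t(R,v,p)=(\Lambda R,\ \Lambda v+\nu,\ y),$$
where $(\Lambda,\nu,y)=\Psi^t(I,0,p)$ depends only on $(t,p)$.

The attitude component of (10) is
$$\Lambda^\top(\partial_t\Lambda+\partial_p\Lambda\cdot v)=\big(R(b^g-b'^g)\big)^\wedge.$$
The left side does not depend on $R$. Thus $b^g=b'^g$, and $\Lambda$ is constant.

The position component is $\partial_ty+\partial_py\cdot v=\Lambda v+\nu$. It gives $y=\Lambda p+c(t)$ and $\nu=\dot c$.

The velocity component then becomes
$$\Lambda R(b'^a-b^a)=\gamma(\Lambda p+c)-\Lambda\gamma(p)-\ddot c.$$
The right side does not depend on $R$, so $b^a=b'^a$ and (9) holds.

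Finally, $\Psi^t$ preserves every measured range. Taking $p_i=p_j$ shows that adjacent vehicles have the same $(\Lambda,c)$, and the graph is connected. ∎

Three cases illustrate the result.

- **Uniform gravity.** Every choice of $\Lambda$, $c(0)$ and $\dot c(0)$ is allowed. The group has dimension nine, and the quotient consists of the relative states of [1] together with the biases.
- **Constant gravity gradient.** Let $\gamma(p)=\gamma_0+Ap$, with $A$ symmetric and with distinct eigenvalues. Then (9) requires $\Lambda A=A\Lambda$ and leaves $c(0)$ and $\dot c(0)$ free. The group has dimension six.
- **A nonzero field vanishing at infinity.** Letting $p\to\infty$ in (9) gives $\ddot c=0$. Then $c(t)-c(0)$ is a period of $\gamma$, so it is zero. The group consists of the orientation-preserving rigid symmetries of the field.

In the last case, mutual ranges determine all absolute states exactly when the field has no such symmetry other than the identity. For maneuvering vehicles, this gives a precise global form of the principle that an asymmetric field permits absolute navigation from satellite-to-satellite tracking [20].

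## VI. Conclusions

For independently driven vehicles with complete, strongly accessible dynamics, every ambiguity is made of private parts and a shared part, and the shared part is a Lie group symmetry. The group evolves independently of the trajectory, and its Lie algebra is found by a linear rank test. It determines the minimal relative state, the undetectable part of the model, and the update rules that preserve unobservability. The structure assumed in [1] is thus the transitive case of one that is present in every conditionally observable team.

These results concern observability under freely chosen inputs, and they do not establish convergence of the filter along a given trajectory. Vehicles that interact physically, and vehicles with no inputs, are not covered and remain to be studied.
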